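# The Value of Goodwill Data in Repeated Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform sells divisible products, each using up to $L$ resources, to customers who return every period and revise their budgets according to the service they received. We determine how much revenue it can lose by not knowing these reactions. We work under the regularity conditions of Calmon, Ciocan and Romero: budget updates are monotone and free of large penalties or rewards, and each customer's surplus per dollar varies across products by at most a factor $1/(1-\gamma)$. We take $\gamma$ to be known. For $L=1$, those authors proved that the myopic policy earns a $1-\gamma$ fraction of the optimum. We show that for $L=2$ it can earn an arbitrarily small fraction. Nevertheless, a deterministic policy that observes only budgets earns at least $(1-\gamma)/24$ of the full-information discounted revenue, in every network and for all discount factors at once. The factor $1-\gamma$ is necessary. With a horizon $T$ and no discounting, no universal constant exists: for fixed $\gamma<1$, the best guarantee of any such policy, even a randomized one, is $\Theta(1/\min\{\log T,\log\log L\})$.

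*Key words:* Revenue management, Customer goodwill, Analysis of algorithms.

## 1. Introduction

When customers come back, an allocation does two things. It earns revenue today, and it changes how much each customer will spend tomorrow. The second effect is hard to measure. A small account may be small forever, or it may become the platform's largest after a long run of good service. Telling the two apart requires data that the platform may not have.

Calmon, Ciocan and Romero (2021), henceforth CCR, modeled this as the repeated network revenue management (RNRM) problem. They found that the data can be worthless. If each customer obtains the same surplus per dollar from all the products she wants, then maximizing current revenue is optimal for a broad class of budget dynamics. They also posed the general question behind their result: can policies that ignore customer-level data do well in complex systems?

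**Repeated RM in networks.** In CCR's model every product uses a single resource, so customers are substitutes. A customer whose budget is slack today will not be needed tomorrow. This fails when products use several resources, as itineraries, hotel stays and computing jobs do. Serving one customer can then make another valuable, and a customer turned away today can be badly missed later.

We therefore ask: *in an arbitrary network, what fraction of the full-information revenue can a platform guarantee without knowing how its customers react to service?*

### 1.1. Main Contributions

All results below assume CCR's regularity conditions, restated in Section 3.1. Our policies know the network and $\gamma$, and they observe budgets. They know neither valuations nor budget update functions.

**A universal constant for lifetime value.** We introduce the *reservation policy*, which adds a spending floor for each customer to the usual one-shot linear program. It earns at least $(1-\gamma)/24$ of the optimal discounted revenue (Theorem 1). The constant does not depend on the network, the number of customers, their dynamics or the discount factor. The guarantee even holds against a relaxation in which every budget grows as if service were always perfect.

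**A sharp law for finite horizons.** Without discounting, a hybrid of reservations and bid prices earns an $\Omega((1-\gamma)/\log\log L)$ fraction of the optimum at every horizon (Theorem 2). A matching impossibility result (Theorem 3) shows that, for fixed $\gamma$, the best guarantee is $\Theta(1/\min\{\log T,\log\log L\})$. Under exponential smoothing the guarantee is again a constant (Corollary 1).

**Hardness results.** The myopic policy has no positive guarantee once $L=2$, even when $\gamma=0$ (Proposition 1). Under discounting, no policy with our information can guarantee more than $\min\{1-\gamma,(L+1)/(2L)\}$ (Proposition 2). Theorem 1 is thus tight up to an absolute constant, and CCR's exact optimality is special to $L=1$.

**Extensions to handle uncertainty.** If customers visit at least once every $\ell$ periods, we obtain a guarantee of order $(1-\gamma)/\ell$ for any fixed $L$ (Theorem 4). CCR's bound of this kind for several products depends on the update functions.

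The analysis separates two ways of disappointing a customer. Refusing to *increase* her spending only delays her growth. *Reducing* it can destroy her growth altogether. The reservation policy refuses increases often, but each refusal is paid for by that period's revenue. It cuts floors only when the value of the one-shot problem has doubled, so those losses form a geometric series.

## 2. Literature Review

**Customer behavior and operations.** Adelman and Mersereau (2013) and Aflaki and Popescu (2014) optimize service for customers with memory, taking the dynamics as known. The closest work is CCR, whose model, assumptions and perfect-service relaxation we adopt. Our Lemma 1(b) extends their observation that a customer can always afford her previous allocation when $\gamma=0$. For $L=1$ their guarantee of $1-\gamma$ is better than ours. We know of no earlier guarantee for unknown goodwill dynamics and multi-resource products.

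**Revenue management and online resource allocation.** Bid prices (Talluri and van Ryzin 1998) and the $1/(1+L)$ guarantee of Ma et al. (2020) concern demand that does not react to past service. We borrow several algorithmic tools:

- Our floors are built in the manner of the continuous greedy algorithm (Calinescu et al. 2011).
- They are reset by doubling, as in Aspnes et al. (1997).
- Our bid-price routine adapts the online primal-dual method of Buchbinder and Naor (2009). Cancelling commitments to obtain a bound of $O(\log L)$ is due to Gupta and Nagarajan (2014), and our continuous update follows Buchbinder et al. (2014).
- Hiding a good solution among decoys revealed in stages is a standard device for lower bounds (see Bartal et al. 2006).

These tools alone give a logarithmic loss. The constant and doubly logarithmic bounds come from our accounting of delays.

**Improving bandits.** Here an arm's reward grows with its use (Heidari et al. 2016, Song et al. 2024). With $k$ arms and concave growth, the best ratio is $\sqrt k$ up to a logarithmic factor (Blum and Ravichandran 2024). Our problem differs because a small customer uses little capacity. This lets us dispense with concavity and with any dependence on the number of customers.

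## 3. Model

There are $m$ customers and $n$ resources. Each resource has capacity $1$, renewed every period. For a vector $\mathbf r$, write $|\mathbf r|=\sum_j r_j$ and $\mathbf r(S)=\sum_{j\in S}r_j$. Inequalities, minima and maxima of vectors are componentwise.

**Products and prices.** Customer $j$ has a nonempty finite set $\mathcal O_j$ of *options*, which are the products she can buy at her fixed prices. We measure sales in dollars. One dollar of option $o$ uses $a_{io}\ge0$ units of resource $i$ and gives the customer a surplus $\rho_o>0$. Every option uses at least one and at most $L$ resources. CCR study $L=1$.

**Control.** An allocation $\mathbf z\ge\mathbf 0$ must satisfy $\sum_o a_{io}z_o\le1$ for all $i$. Customer $j$ then spends $r_j=\sum_{o\in\mathcal O_j}z_o$. The set $P$ of attainable spending vectors is compact and convex. It is also down-closed: $\mathbf 0\le\mathbf r'\le\mathbf r\in P$ implies $\mathbf r'\in P$.

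In period $t$ the platform sees budgets $\mathbf b_t\in[0,1]^m$, chooses an allocation with spending $\mathbf r_t\le\mathbf b_t$, and earns $|\mathbf r_t|$. Define
$$\mathrm{MY}(\mathbf b)=\max\{|\mathbf r|:\mathbf r\in P,\ \mathbf r\le\mathbf b\},\qquad \mathrm{cap}(S)=\max\{\mathbf r(S):\mathbf r\in P\}.$$
The myopic policy attains $\mathrm{MY}(\mathbf b_t)$ in each period. The function $\mathrm{MY}$ is concave and nondecreasing. The subadditive function $\mathrm{cap}(S)$ is the most that the customers in $S$ could ever pay in one period.

**Budget state dynamics.** The service quality $q_{j,t}\in[0,1]$ is customer $j$'s surplus divided by the largest surplus she could get with budget $b_{j,t}$ and the whole network to herself. It equals $1$ if $b_{j,t}=0$. Her next budget is $b_{j,t+1}=\phi_j(b_{j,t},q_{j,t})$.

**Objectives and information.** Policy $\pi$ earns $J_T^\pi=\sum_{t\le T}|\mathbf r_t|$ over a horizon $T$. It earns $J^\pi_\delta=\sum_{t\ge1}\delta^{t-1}|\mathbf r_t|$ with discount factor $\delta\in(0,1)$. The optima $J_T^*$ and $J_\delta^*$ are taken with full information.

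A policy is *data-agnostic* if it depends only on $(a_{io})$, the sets $\mathcal O_j$, the parameter $\gamma$ below, and the budgets and decisions so far. Our impossibility results also allow it to randomize and to know $T$ or $\delta$.

### 3.1. Model Discussion

Let $\phi_j^k(b,q)$ be the budget after $k$ periods of quality $q$, starting from $b$, with $\phi^0_j(b,q)=b$.

**Assumption 1.** *For every $j$, the function $\phi_j:[0,1]^2\to[0,1]$ satisfies:*

*(i) it is nondecreasing in both arguments;*

*(ii) $\phi_j(b,q)\ge\min\{b,q\}$;*

*(iii) $\phi_j^k(b,q)\ge q\,\phi_j^k(b,1)$ for all $k\ge1$.*

**Assumption 2.** *For some $\gamma\in[0,1)$ and every $j$, $\min_{o\in\mathcal O_j}\rho_o\ge(1-\gamma)\max_{o\in\mathcal O_j}\rho_o$.*

Exponential smoothing, $\phi_j(b,q)=\alpha_jb+(1-\alpha_j)q$, satisfies Assumption 1. Write $\kappa=1-\gamma$. The best attainable surplus is at most $b_{j,t}\max_{o\in\mathcal O_j}\rho_o$, so Assumption 2 gives
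$$q_{j,t}\ge\kappa\,r_{j,t}/b_{j,t}\quad\text{whenever } b_{j,t}>0. \tag{1}$$

Let $B_{j,t}=\phi_j^{t-1}(b_{j,1},1)$ and $M_t=\mathrm{MY}(\mathbf B_t)$. Both are nondecreasing in $t$ by Assumption 1(ii). By Assumption 1(i), $\mathbf b_t\le\mathbf B_t$ under every policy. Hence
$$J_T^*\le J_T^{\rm relax}:=\sum_{t\le T}M_t,\qquad J_\delta^*\le J_\delta^{\rm relax}:=\sum_{t\ge1}\delta^{t-1}M_t .$$

### 3.2. Myopic Policy Behavior

All our examples use the following customers.

**Definition 1.** *A ladder customer has rungs $0\le B_1<\dots<B_k\le1$, initial budget $B_1$, and update $\phi(b,q)=\min\{\psi(b),q\}$. Here $\psi(b)=B_{s+1}$ if $B_s\le b<B_{s+1}$ for some $s$, and $\psi(b)=b$ otherwise.*

The function $\psi$ is nondecreasing and $\psi(b)\ge b$. By induction, $\phi^t(b,q)=\min\{\psi^t(b),q\}$ for $t\ge1$. Thus Assumption 1 holds. Under perfect service, the customer climbs one rung per period.

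**Proposition 1.** *For every $N$ there is an instance with $L=2$ and $\gamma=0$, satisfying Assumption 1, with the following property. The myopic policy earns at most $1$ in every period, while another policy earns $N/4$ in every period from $2N+3$ onward.*

The myopic ratio is therefore asymptotically at most $4/N$, as $T\to\infty$ or as $\delta\to1$. In the instance, a succession of large customers moves a bottleneck through the network. At each location, a small customer with high potential is dropped for a negligible gain. The proof is in Appendix EC.1.

## 4. Guarantees for Data-Agnostic Policies

We first dispose of valuations. Define the *padded budget* $d_{j,t}=\min\{1,b_{j,t}/\kappa\}$. A *plan* is a vector $\mathbf y_t\in P$ with $\mathbf y_t\le\mathbf d_t$. The platform *executes* it through any allocation with spending $\mathbf r_t=\min\{\mathbf y_t,\mathbf b_t\}$. When $\gamma=0$, padded budgets are just budgets and plans are just spending vectors.

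Let $D_{j,0}=0$, and let $D_{j,k}=\min\{1,\phi_j^{k-1}(b_{j,1},\kappa)/\kappa\}$ for $k\ge1$.

**Lemma 1.** *Under Assumptions 1 and 2, $D_{j,k}$ is nondecreasing in $k$, $D_{j,1}=d_{j,1}$, and $D_{j,k}\ge B_{j,k}$ for $k\ge1$. If the plan $\mathbf y_t$ is executed, then:*

*(a) $\mathbf r_t\ge\kappa\mathbf y_t$;*

*(b) $\mathbf d_{t+1}\ge\mathbf y_t$;*

*(c) if $y_{j,t}=d_{j,t}\ge D_{j,k}$ with $k\ge1$, then $d_{j,t+1}\ge D_{j,k+1}$.*

The lemma is proved in Appendix EC.2. Part (b) says that a plan can always be repeated. Part (c) says that full service produces growth.

### 4.1. A Universal Guarantee for Discounted Revenue

**The reservation policy (RES).** The policy keeps a threshold $\Lambda$ and a vector of floors $\mathbf x$. In period $t$ it takes three steps.

1. *Reset.* If $t=1$ or $\mathrm{MY}(\mathbf d_t)>\Lambda$, set $\Lambda=2\,\mathrm{MY}(\mathbf d_t)$ and $\mathbf x=\mathbf 0$.
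2. *Reserve.* Let $S=\{j:x_j<d_{j,t}\}$. While $\mathrm{cap}(S)>\Lambda$, choose $\mathbf g\in P$ supported on $S$ with $|\mathbf g|=\mathrm{cap}(S)$. Add to $\mathbf x$ the largest multiple $\epsilon\mathbf g$ that keeps $\mathbf x\le\mathbf d_t$, and update $S$.
3. *Fill.* Execute a plan $\mathbf y_t$ that maximizes $|\mathbf y|$ subject to $\mathbf y\in P$ and $\mathbf x\le\mathbf y\le\mathbf d_t$.

Each pass through Step 2 removes a customer from $S$. The policy therefore solves at most $m+3$ linear programs per period. It uses neither $T$ nor $\delta$.

**Theorem 1.** *Under Assumptions 1 and 2, for every network, every initial budget vector and every $\delta\in(0,1)$,*
$$J_\delta^{\rm RES}\ \ge\ \frac{1-\gamma}{24}\,J_\delta^{\rm relax}\ \ge\ \frac{1-\gamma}{24}\,J^*_\delta .$$

The proof rests on two lemmas. Let $\Lambda_t,\mathbf x_t,S_t$ be the values after Step 2 of period $t$, and let $Y_t=|\mathbf y_t|$. Set $S_0=\emptyset$ and $\mathbf x_0=\mathbf 0$. By construction, $\Lambda_t$ is nondecreasing, and
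$$\mathrm{MY}(\mathbf d_t)\le\Lambda_t,\qquad \mathrm{cap}(S_t)\le\Lambda_t. \tag{2}$$
Both lemmas use only Lemma 1(b) and (c). They remain valid if the platform executes some larger plan in place of $\mathbf y_t$.

**Lemma 2.** *Step 3 is always feasible, and $Y_t\ge(1-e^{-1/2})\Lambda_t$. In particular, $\Lambda_t\le2.55\,Y_t$.*

This lemma is proved in Appendix EC.2. The next one is the heart of the analysis. Say that customer $j$ is *on schedule* at time $\sigma\ge0$ if $j\notin S_\sigma$ and $x_{j,\sigma}\ge D_{j,\sigma}$. Everyone is on schedule at time $0$.

**Lemma 3 (Delay Accounting).** *Let $0\le\sigma<t\le t'$, and let $F$ be a set of customers on schedule at time $\sigma$. For every $\mathbf r\in P$ with $\mathbf r\le\mathbf B_t$,*
$$(t'-t+1)\,\mathbf r(F)\ \le\ \sum_{s=t}^{t'}(Y_s+2\Lambda_s)+2\sum_{s=\sigma+1}^{t'}\Lambda_s .$$

*Proof.* Let $Q_s$ be the union of the sets $S_u$ over reset periods $u\le s$. The threshold at least doubles at each reset, so (2) gives $\mathrm{cap}(Q_s)\le2\Lambda_s$.

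If $j\notin Q_s$, her floor is nondecreasing through period $s$. Indeed, floors only rise between resets. At a reset $u>1$ we have $x_{j,u}=d_{j,u}\ge y_{j,u-1}\ge x_{j,u-1}$ by Lemma 1(b).

Fix $j\in F$, and let $N_j$ be the number of periods $u\in(\sigma,t']$ with $j\in S_u$. Call a period $u\in(\sigma,t']$ *good* if $j\notin S_{u-1}\cup S_u$. Since $j\notin S_\sigma$, at most $2N_j$ of these periods are not good.

Suppose that $s\le t'$ and $j\notin Q_s$. We claim that $x_{j,u}\ge D_{j,\sigma+k}$ at the $k$th good period $u\le s$. If $u=1$, this follows from $x_{j,1}=d_{j,1}=D_{j,1}$. Otherwise, monotonicity and induction give $x_{j,u-1}\ge D_{j,\sigma+k-1}$; for $k=1$ we use that $j$ is on schedule. Since $j\notin S_{u-1}$, her plan in period $u-1$ equals $d_{j,u-1}=x_{j,u-1}$. Lemma 1(c) then gives $d_{j,u}\ge D_{j,\sigma+k}$. (The index $\sigma+k-1$ is positive here: if $\sigma=0$, then period $1$ is good because $S_1\subseteq Q_s$.) Since $j\notin S_u$, we have $x_{j,u}=d_{j,u}$, which proves the claim.

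Consequently, for each $s\in[t+2N_j,t']$, either $j\in Q_s$ or
$$y_{j,s}\ge x_{j,s}\ge D_{j,s-2N_j}\ge B_{j,t}\ge r_j .$$
It follows that
$$(t'-t+1)\,r_j\le2N_jr_j+\sum_{s=t}^{t'}\big(y_{j,s}+r_j\mathbf 1\{j\in Q_s\}\big).$$
Sum over $j\in F$. Then use $\mathbf r(Q_s)\le2\Lambda_s$ and $\sum_jN_jr_j\le\sum_{s=\sigma+1}^{t'}\mathbf r(S_s)\le\sum_{s=\sigma+1}^{t'}\Lambda_s$. □

*Proof of Theorem 1.* Apply Lemma 3 with $\sigma=0$, with $F$ the set of all customers, and with $\mathbf r$ attaining $M_t$. By Lemma 2, for all $t,h\ge1$,
$$hM_t\le6.1\sum_{s=t}^{t+h-1}Y_s+5.1\sum_{s=1}^{t+h-1}Y_s. \tag{3}$$
Multiply by $\delta^{t-1}/h$, sum over $t$, and exchange the order of summation:
$$J_\delta^{\rm relax}\le\left(\frac{6.1}{h}\sum_{i=0}^{h-1}\delta^{-i}+\frac{5.1}{h(1-\delta)\delta^{h-1}}\right)\sum_{s\ge1}\delta^{s-1}Y_s .$$

Let $h$ be the least positive integer with $\delta^h\le1/2$. Then $\delta^{-(h-1)}<2$, so convexity gives $h^{-1}\sum_{i<h}\delta^{-i}\le3/2$.

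We also have $h(1-\delta)\delta^{h-1}\ge(\ln2)/2$. For $h=1$ this holds because $1-\delta\ge1/2$. For $h\ge2$, the number $p=\delta^h$ lies in $(1/4,1/2]$, and
$$h(1-\delta)\delta^{h-1}=hp\,(1/\delta-1)\ge p\ln(1/p)\ge(\ln2)/2 .$$

The bracket is thus at most $9.15+10.2/\ln2<24$. Lemma 1(a) completes the proof. □

Nothing in this argument refers to individual resources. It applies to any compact, convex, down-closed set $P$ and any quality measure in $[0,1]$ that satisfies (1) and equals $1$ at a zero budget.

### 4.2. Finite Horizons

Inequality (3) also gives two finite-horizon bounds, proved in Appendix EC.2.

**Corollary 1.** *Under Assumptions 1 and 2, for every $T$,*
$$J_T^{\rm RES}\ge\frac{1-\gamma}{12(1+\ln T)}\,J_T^{\rm relax}.$$
*If each $B_{j,t}$ is concave in $t$, as under exponential smoothing with arbitrary parameters $\alpha_j$, then $J_T^{\rm RES}\ge\frac{1-\gamma}{23}J_T^{\rm relax}$.*

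A deadline is harder than discounting because a short delay can push a customer's growth past the end of the horizon. To remove the dependence on $T$, we add a routine that causes no delays, but gives up on more customers. Let
$$C=\ln(1+4L^2),\qquad\Gamma=1+4C .$$

**The bid-price routine (BP).** The routine keeps bid prices $\lambda_i$ and commitments $z_o$, all initially zero. Write $c_o=\sum_ia_{io}\lambda_i$ and $w_j=\sum_{o\in\mathcal O_j}z_o$. In period $t$, it repeats the following steps while some customer $j$ has $w_j<d_{j,t}$ and an option $o\in\mathcal O_j$ with $c_o<1$.

1. Raise $z_o$ continuously until $w_j=d_{j,t}$ or $c_o=1$. Meanwhile, raise the bid price of each resource $i$ used by $o$ at the rate $d\lambda_i/dz_o=C(a_{io}\lambda_i+1/L)$.
2. Cancel, by setting $z_{o'}=0$, every option $o'$ with $a_{io'}\lambda_i>4L$ for some $i$.

Let $\mathbf w_t$ be the resulting vector. Let $E_t$ be the set of *priced-out* customers, all of whose options have $c_o\ge1$. These sets grow with $t$.

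**Lemma 4.** *Under Assumptions 1 and 2, suppose that in every earlier period $s$ the platform executed a plan at least as large as $\mathbf w_s$. Then the routine terminates in period $t$, and $\mathbf w_t$ is a plan. Moreover,*
$$\mathrm{cap}(E_t)\le4C|\mathbf w_t|,\qquad w_{j,t}=d_{j,t}\ge D_{j,t}\ \text{ for all } j\notin E_t .$$
*In particular, $M_t\le\Gamma|\mathbf w_t|$.*

On its own, BP thus earns $(1-\gamma)M_t/\Gamma$ in every period. This is a useful bound for small $L$; for example, $\Gamma<16$ when $L\le3$. Combining BP with reservations improves the dependence on $L$ exponentially.

**The hybrid policy (HYB).** Run RES and BP side by side, each with half of every resource and both with the actual padded budgets. Execute $\max\{\mathbf y_t,\mathbf w_t\}$. This is a plan, since it is at most $\mathbf d_t$ and at most $\mathbf y_t+\mathbf w_t\in P$.

**Theorem 2.** *Under Assumptions 1 and 2, for every network, every initial budget vector and every $T$,*
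$$J_T^{\rm HYB}\ \ge\ \frac{1-\gamma}{41\,(5+\log_2\Gamma)}\,J_T^{\rm relax},\qquad\text{where }\Gamma=1+4\ln(1+4L^2).$$

The proofs of Lemma 4 and Theorem 2 are in Appendix EC.2. The idea is as follows. Suppose a group of customers will eventually be worth $V$ per period. BP keeps most of that value on schedule until the threshold reaches about $V/\Gamma$. Only later delays matter. The delays of any one period therefore affect only $O(\log\Gamma)$ dyadic values of $V$.

## 5. Problem Instances Where All Data-Agnostic Policies Fail

We first show that the loss under discounting cannot be removed.

**Proposition 2.** *Fix $L$ and $\gamma$. No data-agnostic policy can guarantee more than a fraction $\min\{1-\gamma,(L+1)/(2L)\}$ of $J^*_\delta$ for all $\delta$ and all instances satisfying Assumptions 1 and 2.*

Our main impossibility result shows that the double logarithm in Theorem 2 is necessary.

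**Example 1.** *Let $K\ge2$, $H=2^K$ and $T\ge2H$. Put $N=H^8$, $\eta=1/(8H)$ and $h_k=H/2^k$.*

*For $k=1,\dots,K$, take a complete $N$-ary tree of depth $2^k$. The $m$ non-root nodes of these trees are the customers. A selection consists of one root-to-leaf path in each tree. There is one resource for each selection. It is used by the nodes that are not on the selection but whose parents are. Each customer has one option, and a dollar of it uses one unit of each of her resources.*

*A hidden selection is drawn uniformly at random. Its non-root nodes are stars, and their siblings are decoys. Put $\epsilon=\eta/(mT^2)$ and $\tau_{k,l}=T-2H+(l-1)h_k+1$. All customers are ladder customers, as follows.*

- *A decoy at depth $l$ of tree $k$ has $T$ rungs. They are $B_t=\epsilon t$ for $t<\tau_{k,l}$ and $B_t=\eta+\epsilon t$ for $t\ge\tau_{k,l}$.*
- *A star at depth $l$ of tree $k$ has the same first $T-h_k$ rungs as her siblings. Her last rung is $B_{T-h_k+1}=1$.*
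- *Every other customer has rungs $B_t=\epsilon t$ for $t\le T$.*

Each star spends $h_k$ periods hidden among her siblings, who cannot all be served. She almost certainly loses that time, and then she misses the deadline. A platform that knows the stars earns a constant multiple of $H$ from each of the $K$ trees.

**Theorem 3.** *Example 1 has $\gamma=0$ and at most $2^{4^{K+2}}$ resources. For every randomized data-agnostic policy $\pi$, there is a hidden selection for which $\mathbb E[J_T^\pi]\le(32/K)\,J_T^*$.*

Both results are proved in Appendix EC.3. Since no option uses more resources than there are, we may take $K=\min\{\lfloor\log_2T\rfloor-1,\ \lfloor\frac12\log_2\log_2L\rfloor-2\}$ whenever this is at least $2$. Together with Corollary 1 and Theorem 2, this settles the finite-horizon problem.

**Corollary 2.** *Fix $\gamma<1$ and let $T,L\ge4$. Over instances satisfying Assumptions 1 and 2, the largest fraction of $J_T^*$ that a data-agnostic policy can guarantee is $\Theta(1/\min\{\log T,\log\log L\})$.*

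## 6. Extensions

### 6.1. Uncertain Customer Arrivals

Suppose that customers may be absent. An absent customer buys nothing and keeps her budget. Arrivals are arbitrary and unknown in advance, except that everyone is present at least once in any $\ell$ consecutive periods. The benchmark $J_T^*$ knows the arrivals.

For $L=1$ and $\gamma=0$, CCR prove that the myopic policy earns $1/(\ell+1)$ of the optimum if there is one product. With several products their bound is $1/\min\{\ell+1/\bar\alpha,T\}$, where $\bar\alpha=\min_{j,b}\phi_j(b,1)$ can be zero. BP removes this dependence on the dynamics. We raise and execute commitments only for present customers, and we keep those of absent customers unless Step 2 cancels them.

**Theorem 4.** *Under Assumptions 1 and 2 and the arrival condition above, $J_T^{\rm BP}\ge(1-\gamma)J_T^*/(1+4C\ell)$ for every $T$.*

The proof is in Appendix EC.4.

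### 6.2. Time-Varying Supply

Suppose that capacities vary arbitrarily within $[1-\epsilon,1+\epsilon]$, where $\epsilon<1$. Run any of our policies with capacities $1-\epsilon$. Inequality (1) does not involve capacities, so Lemma 1 still holds. The optimal revenue of each period is at most $(1+\epsilon)/(1-\epsilon)$ times $M_t$ computed with capacities $1-\epsilon$. Every guarantee against the optimum therefore survives, multiplied by $(1-\epsilon)/(1+\epsilon)$.

## 7. Conclusions

Myopic allocation does not survive the passage from single-resource products to networks, but allocation without customer data does. Under Assumptions 1 and 2, knowing valuations and goodwill dynamics is worth a factor of $\Theta(1/(1-\gamma))$ in worst-case discounted revenue. At a deadline, and for fixed $\gamma$, it is worth $\Theta(\min\{\log T,\log\log L\})$.

Two questions remain open. For $\gamma=0$, the best universal constant under discounting lies between $1/24$ and $1/2$, and we have not determined it. At a deadline, we have shown that the losses due to $\gamma$ and to $L$ are each necessary, but not that they must multiply.

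# E-Companion

## EC.1. Proofs from Section 3

*Proof of Proposition 1.* Put $\zeta=1/(4N)$, $\epsilon=\zeta/(8(N+1)^2)$ and $\epsilon'=\epsilon/(8(N+1))$. Choose prices $1/4<p_1<\dots<p_{N+1}<1/2$. The resources are $0,\dots,N+1$. Each customer below is a ladder customer who wants one product. A unit of that product uses one unit of each listed resource.

| Customer | Resources | Unit price | Rungs |
|---|---|---|---|
| $A_k$, $k\le N+1$ | $0,k$ | $p_k$ | $\epsilon,2\epsilon,\dots,(2k-1)\epsilon,1$ |
| $G_k$, $k\le N$ | $k$ | $1/2$ | $\epsilon',2\epsilon',\dots,2k\epsilon',\zeta$ |
| $V_k$, $k\le N$ | $k$ | $1/4$ | $\epsilon',2\epsilon',\dots,(2N+2)\epsilon',1$ |

A customer's quality is her spending divided by the smaller of her budget and her unit price. A zero budget stays zero.

Call $A_k$ *small* before period $2k$. The small customers together can buy fewer than $\zeta$ units. Through period $2k$, customers $G_k$ and $V_k$ together can buy fewer than $2\epsilon$ units. Every myopic solution has the following properties.

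1. *Each $G_k$ is fully served.* She pays the highest price on resource $k$ and needs at most $2\zeta<1$ units.
2. *Each small $A_k$ is fully served.* Resource $k$ is slack, so otherwise resource $0$ would be exhausted. Some $A_l$ that is not small would then be using it. Since $l<k$, shifting sales from $A_l$ to $A_k$ would raise revenue.
3. *In period $2k$, for $k\le N$, every $A_l$ with $l<k$ gets nothing.* By property 2, $A_k$ has budget $1$, and $A_{N+1}$ takes at least $2\epsilon$ units of resource $0$. Resource $k$ is therefore slack. Hence $A_k$ takes all of resource $0$ that the small customers leave. She gets at least $1-\zeta$ units, so her next budget exceeds $p_k$. The earlier $A_l$ have zero budget from then on.
4. *In period $2k+1$, for $k\le N$, customer $V_k$ gets nothing.* Now $G_k$ takes $2\zeta$ units of resource $k$, so the load on resource $0$ is below $1-2\zeta+\zeta$. Both resource $0$ and the budget of $A_k$ are slack. Any sale to $V_k$ could be moved to $A_k$ at a higher price.

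Thus each $V_k$ falls to zero before reaching her last rung. Revenue per period is at most $1/2+N\zeta+N(2N+2)\epsilon'\le1$. Serving only the $V_k$, always as fully as possible, earns $N/4$ per period from period $2N+3$ onward. □

## EC.2. Proofs from Section 4

*Proof of Lemma 1.* Drop the index $j$, and let $f_k=\phi^{k-1}(b_1,\kappa)$, so that $\kappa D_k=\min\{\kappa,f_k\}$. Assumption 1(ii) gives $f_{k+1}\ge\min\{f_k,\kappa\}$, so $D_k$ is nondecreasing. Assumption 1(iii) gives $f_k\ge\kappa B_k$, so $D_k\ge B_k$. The identity $D_1=d_1$ holds by definition.

(a) We have $b_t\ge\kappa d_t\ge\kappa y_t$, so $\min\{y_t,b_t\}\ge\kappa y_t$.

(b) If $b_t=0$, then $y_t=0$. Otherwise (1) gives $q_t\ge\kappa\min\{y_t/b_t,1\}\ge\kappa y_t$, because $b_t,y_t\le1$. Hence $b_{t+1}\ge\min\{b_t,q_t\}\ge\kappa y_t$, and so $d_{t+1}\ge y_t$.

(c) Since $y_t=d_t\ge b_t$, the whole budget is spent, and $q_t\ge\kappa$. Also $b_t\ge\kappa D_k=\min\{\kappa,f_k\}$. By Assumption 1(i) and (ii),
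$$b_{t+1}\ge\min\{\phi(\kappa,\kappa),\phi(f_k,\kappa)\}\ge\min\{\kappa,f_{k+1}\}=\kappa D_{k+1}.\qquad\square$$

*Proof of Lemma 2.* We argue by induction on $t$. At the start of Step 2 we have $\mathbf x\le\mathbf d_t$. Indeed, either $\mathbf x=\mathbf 0$, or $\mathbf x=\mathbf x_{t-1}\le\mathbf y_{t-1}\le\mathbf d_t$ by Lemma 1(b). If $\Lambda_t=0$, then $\mathrm{MY}(\mathbf d_t)=0$, all floors are zero, and the claim is trivial. Assume $\Lambda=\Lambda_t>0$.

Let $u$ be the sum of the multipliers $\epsilon$ used since the last reset. Then $\mathbf x\in uP$ and $|\mathbf x|\ge u\Lambda$, with strict inequality if $u>0$. If $u\ge1$, then $\mathbf x/u\in P$, $\mathbf x/u\le\mathbf d_t$ and $|\mathbf x/u|>\Lambda$. This contradicts (2). Hence $u<1$ and $\mathbf x\in P$, so Step 3 is feasible.

Now let $(u,\mathbf x)$ and $(u',\mathbf x')$ be the values before and after Step 2. Let $\mathbf y$ be the previous period's plan $\mathbf y_{t-1}$. In a reset period, let it instead be a maximizer for $\mathrm{MY}(\mathbf d_t)$, so that $|\mathbf y|=\Lambda/2$. In both cases, $\mathbf y\in P$ and $\mathbf x\le\mathbf y\le\mathbf d_t$. Put
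$$\theta=\frac{1-u'}{1-u},\qquad\hat{\mathbf y}=\mathbf x'+\theta(\mathbf y-\mathbf x')^+ .$$
Then $\mathbf x'\le\hat{\mathbf y}\le\mathbf d_t$. Moreover,
$$\hat{\mathbf y}\le(\mathbf x'-\mathbf x)+(1-\theta)\mathbf x+\theta\mathbf y\in\big[(u'-u)+(1-\theta)u+\theta\big]P=P .$$
So $\hat{\mathbf y}$ is feasible in Step 3, and
$$Y_t\ge(1-\theta)|\mathbf x'|+\theta|\mathbf y|\ge(1-\theta)u'\Lambda+\theta|\mathbf y| .$$

Write $v=1-u$, $v'=1-u'$, $\xi=1-|\mathbf y|/\Lambda$ and $\xi'=1-Y_t/\Lambda$. The last inequality says that $\xi'\le(1-\theta)v'+\theta\xi$. Dividing by $v'$ gives
$$\xi'/v'\le\xi/v+1-\theta\le\xi/v+\ln(v/v').$$
At a reset, $\xi=1/2$ and $v=1$. Telescoping from the last reset yields $\xi'\le v'\big(\tfrac12+\ln(1/v')\big)\le e^{-1/2}$. □

*Proof of Corollary 1.* Let $Y=\sum_{s\le T}Y_s$, so that $J_T^{\rm RES}\ge\kappa Y$. Taking $h=T-t+1$ in (3) gives $M_t\le11.2\,Y/(T-t+1)$. Summing over $t$ proves the first claim.

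For the second, let $t=\lceil(T+1)/2\rceil$. Concavity and monotonicity of the trajectories give $T^{-1}\sum_{s\le T}\mathbf B_s\le\mathbf B_t$. Since $\mathrm{MY}$ is concave and nondecreasing, $J_T^{\rm relax}\le TM_t\le22.4\,Y$. Under exponential smoothing, $B_{j,t}=1-(1-b_{j,1})\alpha_j^{t-1}$ is concave in $t$. □

*Proof of Lemma 4.* By Lemma 1(b), the inherited commitments satisfy $\mathbf w_{t-1}\le\mathbf d_t$. The routine never raises $w_j$ above $d_{j,t}$, so $\mathbf w\le\mathbf d_t$ throughout.

*Termination.* Each iteration either fills a customer or permanently brings an option to $c_o\ge1$. A filled customer can reopen only when one of her positive commitments is cancelled. This happens at most once per option, because a cancelled option has $c_o>1$ and is never raised again. So the routine terminates. Let $\bar\lambda_i$ be the bid prices at the end of period $t$.

*Capacity.* If $\bar\lambda_i=0$, resource $i$ has never been used. Otherwise, every surviving option $o$ has $a_{io}\le4L/\bar\lambda_i$. Whenever such an option with $a_{io}>0$ was raised,
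$$d\lambda_i=C\Big(\lambda_i+\frac1{La_{io}}\Big)a_{io}\,dz_o\ge C\Big(\lambda_i+\frac{\bar\lambda_i}{4L^2}\Big)a_{io}\,dz_o .$$
Integrating over $\lambda_i\in[0,\bar\lambda_i]$ gives $C\sum_oa_{io}z_o\le\ln(1+4L^2)=C$. Hence $\mathbf w_t\in P$.

*Revenue.* Let $Z$ be the total amount ever committed, including amounts later cancelled. While $z_o$ rises, $\sum_id\lambda_i\le C(c_o+1)\,dz_o\le2C\,dz_o$. Therefore $\sum_i\bar\lambda_i\le2CZ$.

Consider the options cancelled because of resource $i$. They satisfy $a_{io}\bar\lambda_i>4L$. They were raised only while $a_{io}\lambda_i\le1$, and hence only while $\lambda_i<\bar\lambda_i/(4L)$. Each dollar committed to them raised $\lambda_i$ by at least $C/L$. Their total volume is therefore at most $\bar\lambda_i/(4C)$.

Summing over $i$ shows that at most $Z/2$ was cancelled. Thus $\sum_i\bar\lambda_i\le2CZ\le4C|\mathbf w_t|$.

*Priced-out customers.* For any feasible allocation $\mathbf z'$, spending by $E_t$ is at most $\sum_oc_oz'_o\le\sum_i\bar\lambda_i$. This gives $\mathrm{cap}(E_t)\le4C|\mathbf w_t|$.

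A customer $j\notin E_t$ had $w_{j,s}=d_{j,s}$ in every period $s\le t$, by the stopping rule. Lemma 1(c) then gives $d_{j,t}\ge D_{j,t}$. Finally,
$$M_t\le\sum_{j\notin E_t}B_{j,t}+\mathrm{cap}(E_t)\le\Gamma|\mathbf w_t|.\qquad\square$$

*Proof of Theorem 2.* In this proof, $\mathrm{MY}$, $\mathrm{cap}$ and $M_t$ refer to the half-capacity set $P/2$. Halving an allocation shows that $J_T^{\rm relax}\le2\sum_{t\le T}M_t$. Lemmas 2–4 apply to the two routines, since the executed plan dominates both outputs.

By (2), $|\mathbf w_s|\le\mathrm{MY}(\mathbf d_s)\le\Lambda_s$. Hence, for all $s\ge1$,
$$M_s\le\Gamma\Lambda_s,\qquad\mathrm{cap}(E_s\cup S_s)\le\Gamma\Lambda_s. \tag{EC.1}$$
Every customer $j\notin E_s\cup S_s$ is on schedule at time $s$, because $x_{j,s}=d_{j,s}\ge D_{j,s}$.

Periods with $M_s\le\Lambda_s$ contribute at most $\sum_{s\le T}\Lambda_s$ to $\sum_{s\le T}M_s$. Partition the other periods into the sets
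$$I_k=\{s\le T:\ \Lambda_s<M_s,\ 2^k\le M_s<2^{k+1}\},\qquad k\in\mathbb Z .$$
For a nonempty $I_k$, let $t_k$ and $t_k'$ be its first and last periods. The intervals $[t_k,t'_k]$ are disjoint, since $M_s$ is nondecreasing.

Let $\sigma_k$ be the last period $s\le T$ with $\Gamma\Lambda_s\le2^{k-1}$, or $0$ if there is none. By (EC.1), $\Gamma\Lambda_{t_k}\ge2^k$, so $\sigma_k<t_k$. Let $F$ be the set of customers on schedule at time $\sigma_k$, and let $\mathbf r$ attain $M_{t_k}$. Again by (EC.1), $\mathbf r(F)\ge2^k-2^{k-1}=2^{k-1}$. Lemma 3 now gives
$$\sum_{s\in I_k}M_s\le4(t_k'-t_k+1)\,\mathbf r(F)\le4\sum_{s=t_k}^{t_k'}(Y_s+2\Lambda_s)+8\sum_{s=\sigma_k+1}^{t_k'}\Lambda_s .$$

If a period $s$ appears in the last sum, then
$$2^{k-1}/\Gamma<\Lambda_s\le\Lambda_{t_k'}<2^{k+1}.$$
For a given $s$, at most $3+\log_2\Gamma$ integers $k$ satisfy these inequalities. Summing over $k$ and using $\Lambda_s\le2.55\,Y_s$, we obtain
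$$\sum_{s\le T}M_s\le\big(2.55+24.4+20.4\,(3+\log_2\Gamma)\big)\sum_{s\le T}Y_s\le20.5\,(5+\log_2\Gamma)\sum_{s\le T}Y_s .$$
Since $J_T^{\rm HYB}\ge\kappa\sum_{s\le T}Y_s$, the theorem follows. □

## EC.3. Proofs from Section 5

*Proof of Proposition 2.* We give two random instances and let $\delta\to1$ in each.

For the bound $1-\gamma$, take one customer with budget $1$ and $\phi(b,q)=\min\{b,q\}$. She has $N$ options. Each uses its own resource, at one unit per dollar. One option, chosen uniformly at random, has $\rho_o=1$, and the others have $\rho_o=\kappa$.

A data-agnostic policy spends at most $1/N$ on the best option in period $1$, in expectation. Hence $\mathbb E[q_1]\le\kappa+1/N$, and no later budget exceeds $q_1$. The optimum earns $1$ in every period. Now let $N\to\infty$.

For the bound $(L+1)/(2L)$, take customers $A_1,\dots,A_L,G_1,\dots,G_L$, each with one option. Resource $0$ is used by all the $A_j$. Resource $i\in\{1,\dots,L\}$ is used by $G_i$ and by the $A_j$ with $j\ne i$. All nonzero coefficients are $1$. Each $A_j$ starts with budget $1$, and each $G_j$ starts with budget $0$. All customers have $\phi(b,q)=\min\{b,q\}$, except for one uniformly chosen $G_i$, who has $\phi(b,q)=q$.

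A data-agnostic policy sells at most $1/L$ to $A_i$ in period $1$, in expectation. That amount bounds her later budgets. All other customers with positive budgets use resource $i$. Expected revenue per period is therefore at most $1+1/L$. Serving only $A_i$ and $G_i$ earns $2$ per period from period $2$ onward. □

*Proof of Theorem 3.* There are at most $N^{2H}=2^{16K2^K}\le2^{4^{K+2}}$ selections, and there are fewer than $2H$ stars. Every customer uses at least one resource, and $q=r/b$ whenever $b>0$. Every rung other than a star's last is at most $2\eta$.

*Part 1: The optimum is at least $KH/4$.* Serve only the stars. Serve those of tree $k$ fully through period $T-h_k$, which brings their budgets to $1$. In periods $T-h_k+1,\dots,T-h_{k+1}$, where $h_{K+1}=0$, sell $1/2$ to each of them. Their budgets alternate between $1$ and $1/2$, so this is affordable. After that, sell them nothing.

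A resource is used by at most one star per tree, namely the first star off that resource's selection. The selling intervals of different trees are disjoint. Each load is therefore at most $1/2+2\eta K\le1$. Tree $k$ yields at least $(h_k/2)\cdot2^k/2=H/4$.

*Part 2: The stars are delayed.* Fix the policy's random choices. Fix also a tree $k$ and a depth $l$. Write $\tau=\tau_{k,l}$ and $W=\{\tau,\dots,\tau+h_k-1\}$. Every period in $W$ is at most $T-H$.

Condition on the hidden paths in the other trees and on the first $l-1$ steps of the path in tree $k$. This determines the first $\tau+h_k-1$ rungs of every customer. Indeed, deeper nodes of tree $k$ have rungs $\epsilon t$ before $\tau_{k,l+1}=\tau+h_k$, whatever their role. Also, a star differs from her siblings only after rung $T-H$.

A budget in period $t$ never exceeds rung $t$. So, by induction, all budgets and decisions through period $t$ depend only on the first $t$ rungs. The decisions in $W$ are therefore independent of which of the $N$ candidate children is the star.

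All decoys share the resource of the hidden selection. In any period, at most $1+\eta^{-2}$ of the $N$ candidates can therefore spend $\eta^2$ or more. The probability that the star does so at some time in $W$ is at most $h_k(1+\eta^{-2})/N$. By a union bound, the probability that this happens to any star is at most
$$\sum_{k=1}^K2^kh_k\,\frac{1+64H^2}{N}\le\frac{65KH^3}{H^8}\le\frac1H .$$

Suppose that it happens to no star, and consider the star at depth $l$ of tree $k$. We have $b_\tau\le B_\tau$. Let $t\in W$ and assume $b_t\le B_\tau$. There are two cases.

- If $b_t<B_\tau$, then $b_{t+1}\le\psi(b_t)\le B_\tau$.
- If $b_t=B_\tau$, then $b_t\ge\eta$ and $r_t<\eta^2$. So $b_{t+1}\le q_t<\eta\le B_\tau$.

Hence her budget is at most $B_\tau$ through period $\tau+h_k$. Afterwards, $b_t\le B_{t-h_k}$. She never passes rung $T-h_k$, so her budget never exceeds $2\eta$.

*Part 3: Comparing revenues.* In the first $T-2H$ periods, all budgets together are at most $m\epsilon T=\eta/T$ per period. In each of the last $2H$ periods:

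- the decoys pay at most $1$;
- the customers who are neither stars nor decoys pay at most $\eta/T$;
- the stars pay at most $2H\cdot2\eta+2H/H=5/2$ in expectation.

Expected total revenue is thus at most $7H+\eta\le8H$. Averaging over the policy's random choices, some hidden selection gives $\mathbb E[J_T^\pi]\le8H\le(32/K)J_T^*$. □

## EC.4. Proofs from Section 6

*Proof of Theorem 4.* An absent customer's budget is unchanged, and her commitments can only fall. By Lemma 1(b), applied at her last visit, her commitments are still at most her padded budget when she returns. The termination, capacity and revenue arguments of Lemma 4 do not depend on who is present. Hence $\mathbf w_t\in P$ and $\mathrm{cap}(E_t)\le4C|\mathbf w_t|$.

Let $Y_t$ be the sum of $w_{j,t}$ over the customers present in period $t$. Revenue in that period is at least $\kappa Y_t$.

Suppose that $j\notin E_t$ makes her $k$th visit in period $t$. She was fully served at every visit so far, so $w_{j,t}\ge D_{j,k}\ge B_{j,k}$ by Lemma 1(c). No policy can collect more than $B_{j,k}$ from her at that visit. The optimal policy therefore earns at most $Y_t+4C|\mathbf w_t|$ in period $t$.

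Finally, $w_{j,t}$ is zero before customer $j$'s first visit. After that, it is at most its value at her latest visit, which lies within the last $\ell$ periods. Thus $|\mathbf w_t|\le\sum_{s=\max\{1,t-\ell+1\}}^tY_s$. Summing over $t$ gives
$$J_T^*\le(1+4C\ell)\sum_{t\le T}Y_t\le\frac{1+4C\ell}{1-\gamma}\,J_T^{\rm BP}.\qquad\square$$
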